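# The Worst-Case Residual Error of Principal Component Analysis based on L1-norm Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The residual error of principal component analysis based on L1-norm maximization (PCA-L1) is studied. Features are extracted greedily, each by exact maximization of the L1 dispersion. The sum of distances from the data to the span of the first $K$ projections is compared with the smallest such sum over all $m$-dimensional subspaces. For $K=\lfloor(t+\theta)m\rfloor$, with a fixed integer $t\ge1$ and a fixed $0<\theta<1$, the worst-case ratio is proven to be $(\log^{(t-1)}m)^{1/(2\theta)+o(1)}$ as $m\to\infty$, where $\log^{(t-1)}$ is the $(t-1)$-fold logarithm. Matching bounds are also given when $K-m$ is small. The ratio is exactly $2^m$ for $K=m$, and $m\log^*m+O(m)$ features are necessary and sufficient to guarantee a ratio of 35. In contrast, for $m\ge2$, maximizing the dispersion of all the features jointly guarantees no finite ratio for any $K$.

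**Index Terms**

PCA-L1, R1-PCA, residual error, greedy search, lower bound, iterated logarithm.

## I. Introduction

A dimensionality reduction method can be judged by the dispersion that it keeps or by the residual that it discards. In conventional principal component analysis (PCA), the two criteria select the same subspace. This agreement is lost when the squares are removed to gain robustness to outliers.

In [1], Kwak proposed PCA-L1, which maximizes the L1 dispersion one projection at a time. In [2], Ding *et al.* had proposed R1-PCA, which minimizes the sum of Euclidean distances to a subspace. On a toy problem, Kwak found that PCA-L1 also gave a very small sum of distances. He suggested that the two problems are closely related and left this unproven [1, Section IV-A]. Later work gave joint [3], exact [4] and approximate [5] algorithms for the dispersion problem. It was argued in [6] that the L1 objective has lost its theoretical connection to the reconstruction error, and in [7] that only the greedy solution is robust.

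The sum of distances can be approximated by sampling and sketching [8]–[10], but those results concern other algorithms. The closest guarantees come from reduced basis methods, because exact greedy PCA-L1 is the reduced basis greedy algorithm applied to the zonotope generated by the data. Let $\sigma_K$ be the largest distance from a compact set to its $K$-th greedy subspace, and let $d_m$ be its Kolmogorov width. In [11], Binev *et al.* proved $\sigma_m=O(2^md_m)$ and showed that an exponential factor is needed. In [12], DeVore *et al.* proved $\sigma_{2m}\le\sqrt{2\sigma_0d_m}$ by a determinant inequality. Recent analyses of pivoted factorizations are given in [13] and [14]. These results do not determine the sum of distances left by PCA-L1. In particular, a bad example for a general compact set need not be a zonotope.

In this paper, we determine how far the relation suggested in [1] holds. We compare $K$ greedy features with the best $m$-dimensional subspace and prove matching upper and lower bounds on the worst-case ratio, some of which are shown in Table I. The main work is the construction of datasets that attain the exponents. On these datasets, the loss occurs even though every greedy step finds a global maximum.

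**TABLE I**
WORST-CASE RATIO OF EXACT GREEDY PCA-L1 AS $m\to\infty$

| Features $K$ | $m$ | $1.25m$ | $1.5m$ | $2.25m$ | $2.5m$ | $3.5m$ | $m(\log^*m+2)$ |
|---|---|---|---|---|---|---|---|
| Ratio | $2^m$ | $m^{2+o(1)}$ | $m^{1+o(1)}$ | $(\log m)^{2+o(1)}$ | $(\log m)^{1+o(1)}$ | $(\log\log m)^{1+o(1)}$ | $\le35$ |

Section II defines the ratio. The main theorem is stated and its upper bounds are proven in Section III. The worst-case datasets are constructed in Section IV, and Section V concludes.

## II. Problem formulation

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ be the data and let $|\cdot|$ be the Euclidean norm. The R1-norm and the L1 dispersion are
$$\|X\|=\sum_i|x_i|,\qquad f_X(w)=\sum_i|w^Tx_i| .$$
Note that $\|X\otimes M\|=\|X\|\,\|M\|$ for the Kronecker product. The optimal residual of R1-PCA is
$$\Delta_m(X)=\min_{\dim U\le m}\sum_i\operatorname{dist}(x_i,U)=\min_{\operatorname{rank}X_0\le m}\|X-X_0\|.$$

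We study the greedy search of [1] with each one-dimensional problem solved exactly.

**(Algorithm: exact greedy PCA-L1)**

1) Set $X^1=X$.
2) For $j=1,2,\dots$, let $w_j$ be a unit vector maximizing $f_{X^j}$, and let $g_j$ be the maximum.
3) Set $X^{j+1}=(I-w_jw_j^T)X^j$. The residual after $K$ steps is $R_K=\|X^{K+1}\|$.

Once $X^j=0$, all later $g$'s and residuals are zero.

For $K\ge m$, let $\rho(m,K)$ be the least number such that $R_K\le\rho(m,K)\Delta_m(X)$ for every dataset, in every dimension, and for every choice of maximizers. It is nonincreasing in $K$. Requiring zero mean does not change it, because $X$ can be replaced by $[X,-X]$.

Two facts will be used repeatedly. Firstly, exchanging the maxima over $w$ and over signs gives
$$g_j=\max_{s\in\{\pm1\}^n}|X^js|,\qquad X^js_j=g_jw_j,\tag{1}$$
where $s_j$ is a vector of signs of the entries of $w_j^TX^j$. Hence the $w_j$ are orthonormal and the $g_j$ are nonincreasing. Projection also gives $\Delta_m(X^j)\le\Delta_m(X)$.

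Secondly,
$$R_K\le\Delta_m(X)+\sqrt{2m}\,g_{K+1}.\tag{2}$$
To see this, let $P$ project onto an optimal subspace for $X^{K+1}$, and let $z$ be a standard Gaussian vector in that subspace. Then $\sqrt{2/\pi}\,\|PX^{K+1}\|=\mathbb E f_{X^{K+1}}(z)\le\sqrt m\,g_{K+1}$, and (2) follows from the triangle inequality.

Logarithms are to base 2, and $\log^{(0)}m=m$. We put $\mathrm{tow}(0)=1$, $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$ and $\log^*y=\min\{i\ge0:\mathrm{tow}(i)\ge y\}$.

## III. Solution: the worst-case ratio

### A. Main result

*Theorem 1:* The ratio of exact greedy PCA-L1 satisfies the following.

(a) For every $m\ge1$, $\rho(m,m)=2^m$.

(b) Fix $0<\theta_0<1$. As $\ell\to\infty$, uniformly over $m\ge\ell/\theta_0$,
$$\log\rho(m,m+\ell)=(1+o(1))\,\frac{m\log\ell}{2\ell}.$$

(c) Fix an integer $t\ge1$ and $0<\theta<1$. As $m\to\infty$,
$$\rho\big(m,\lfloor(t+\theta)m\rfloor\big)=\big(\log^{(t-1)}m\big)^{\frac1{2\theta}+o(1)}.$$

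(d) If $K\ge m(\log^*m+2)$, then $\rho(m,K)\le35$. There is an absolute constant $C$ such that, for every $\rho_0\ge2$, we have $\rho(m,K)\ge\rho_0$ whenever $m\le K\le m(\log^*m-\log^*\rho_0-C)$.

### B. Upper bounds

*Proof of the upper bound in (a):* We exchange one direction at a time, as in [8]. Let $X\ne0$, let $k\ge1$, and let $U\neq\{0\}$ be optimal for $\Delta=\Delta_k(X)$. By (1), $\operatorname{dist}(w_1,U)\le\Delta/g_1$.

Choose a unit vector $u\in U$ such that the projection of $w_1$ onto $U$ is a multiple of $u$. Then $U_0=U\cap u^\perp$ is orthogonal to $w_1$, and $|(I-w_1w_1^T)u|=\operatorname{dist}(w_1,U)$. Decomposing each $x_i$ along $U_0$, $u$ and $U^\perp$ gives
$$\sum_i\operatorname{dist}\big((I-w_1w_1^T)x_i,\,U_0\big)\le f_X(u)\,\Delta/g_1+\Delta\le2\Delta.$$
Thus $\Delta_{k-1}(X^2)\le2\Delta_k(X)$. Repeating this $m$ times gives $R_m\le2^m\Delta_m(X)$. ■

From now on, $\Delta=\Delta_m(X)$. By (a), we may assume $\Delta>0$. We call $m+\ell$ consecutive steps a *window*. The next lemma applies the determinant argument of [12, Lemma 2.1] after two different rescalings.

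*Lemma 1:* Let $1\le\ell\le m$ and $J=m+\ell$. Suppose that $g_{k+1},\dots,g_{k+J}$ are positive and meet exactly $b$ of the intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$. Then
$$\sqrt m\,g_{k+J}/\Delta\le\min(64b,\ 900\ell)^{m/(2\ell)}.$$

*Proof:* Replacing $X$ by $X^{k+1}$, we may assume $k=0$. Let $W=[w_1,\dots,w_J]$, $S=[s_1,\dots,s_J]$ and $T=W^TXS$. By (1), $T$ is upper triangular with diagonal entries $g_j$, and
$$\sum_{i\ge j}T_{il}^2\le|X^js_l|^2\le g_j^2\quad\text{for all }j,l.\tag{3}$$
Write $X=X_0+N$ with $\operatorname{rank}X_0\le m$ and $\|N\|\le\Delta$. Expanding over the columns of $N$ shows that $W^TNS$ has nuclear norm at most $\sqrt J\Delta\le\sqrt{2m}\,\Delta$.

Suppose that a $J\times J$ matrix $A$ has $|\det A|\ge1$, has squared Frobenius norm at most $JF$, and is within nuclear norm $E$ of a matrix of rank at most $m$. Its $m$ largest singular values have product at most $(2F)^{m/2}$, and the other $\ell$ have sum at most $E$. The arithmetic-geometric mean inequality gives
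$$\ell/E\le(2F)^{m/(2\ell)}.\tag{4}$$

Firstly, take $A_{jl}=T_{jl}/2^{\lfloor\log g_j\rfloor}$. By (3), the rows belonging to one dyadic interval contribute at most 4 to the squared norm of each column. Thus (4) holds with $F=4b$ and $E=2\sqrt{2m}\,\Delta/g_J$, so
$$\sqrt m\,g_J/\Delta\le2\sqrt2\,(m/\ell)(8b)^{m/(2\ell)}\le(64b)^{m/(2\ell)}.$$

Secondly, take $A_{jl}=e^{(j-l)/\ell}T_{jl}/g_j$. Its determinant is 1, and each row has squared norm at most $\sum_{i\ge0}e^{-2i/\ell}\le2\ell$. Thus (4) holds with $F=2\ell$ and $E=e^{2m/\ell}\sqrt{2m}\,\Delta/g_J$, so
$$\sqrt m\,g_J/\Delta\le\sqrt2\,(m/\ell)(4e^4\ell)^{m/(2\ell)}\le(900\ell)^{m/(2\ell)}.\qquad■$$

*Proof of the upper bounds in (b)–(d):* Put $\lambda_j=\log(\sqrt m\,g_j/\Delta)$. By (2),
$$R_K\le(1+\sqrt2\cdot2^{\lambda_K})\Delta.$$
Lemma 1 gives $\rho(m,m+\ell)\le1+\sqrt2(900\ell)^{m/(2\ell)}$, which proves the upper bound in (b).

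For (c) and (d), we use successive windows. If a window ends with $\lambda<2$, including the case $g=0$, the ratio is below 7 and we are done. Otherwise, a window starting after step $k\ge1$ has $b\le\lambda_k-\lambda_{k+J}+2\le\lambda_k$. The first window has $b\le2m$. In either case,
$$\lambda_{k+J}\le\frac m{2\ell}\log(64b).\tag{5}$$

For (c), fix $0<\beta<\theta/t$. Use $t-1$ windows with $\ell=\lceil\beta m\rceil$, and a last window with $\ell=\lfloor(\theta-t\beta)m\rfloor$. For large $m$, these take at most $\lfloor(t+\theta)m\rfloor$ steps. By (5), the last window has $b=O(\log^{(t-1)}m)$. The ratio is therefore at most $(\log^{(t-1)}m)^{1/(2(\theta-t\beta))+o(1)}$. Now let $\beta\to0$.

For (d), the case $m\le4$ follows from (a), so let $I=\log^*m\ge3$. For $i=I-1,\dots,3$, use a window with $\ell=\lceil m/\mathrm{tow}(i)\rceil$. If this window has $b\le\mathrm{tow}(i+1)^3$, then (5) shows that it ends with
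$$\lambda\le\tfrac12\mathrm{tow}(i)\,\big(6+3\,\mathrm{tow}(i)\big)\le\mathrm{tow}(i)^3.$$
Initially $b\le2m\le\mathrm{tow}(I)^3$, so the next window has $b\le16^3$. Two more windows with $\ell=m$ give $\lambda\le9$ and then $2^\lambda\le24$. The ratio is at most $1+24\sqrt2<35$.

Since $\mathrm{tow}(i)<m$ for $i<I$, the number of steps is at most $(I-3)m+\sum_{i\ge3}2m/\mathrm{tow}(i)+4m\le(I+2)m$. ■

Note that exact maximization is not essential for (b) and (c). Fix $0<\alpha\le1$, and suppose that each $w_j$ is a fixed point of the sign iteration in [1], that is, $X^js_j$ is a positive multiple of $w_j$, with dispersion at least $\alpha g_j$. Then $T$ is still triangular and $|\det A|\ge\alpha^{2m}$. Lemma 1 holds with 64 and 900 divided by $\alpha^4$, and both asymptotic formulas are unchanged.

## IV. Worst-case datasets

Each dataset will have upper rows that the greedy search must remove first, and a lower block that remains as the residual. Most of the lower block will lie in the span of the first $m$ rows, so that $\Delta_m$ is small.

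We use one external result [15], [16]. If $h\ge4$ is a power of 4, there are $h/2+1$ orthogonal $h\times h$ matrices such that $O^TO'$ has entries $\pm h^{-1/2}$ for any two distinct ones $O,O'$. They are called *mutually unbiased*.

### A. Controlling the greedy search

We call $X$ *$k$-ordered* if, for every $j\le k$, row $j$ is nonzero and $f_X(w)\le f_X(e_j)|w|$ for all $w$ whose first $j-1$ coordinates vanish. The search may then select $e_1,\dots,e_k$.

We call a matrix *sign-triangular* if it has no zero entry and each row is orthogonal to the sign vectors of all earlier rows. Below, $a_j$ denotes a row of $A$ and $Y_i$ a column of $Y$.

*Lemma 2:* Let $A$ be sign-triangular with $m$ rows, and let $Ys=0$ for the sign vector $s$ of every row of $A$. Suppose that
$$\Lambda\min_j|a_{ji}|\ge2\max\big(|Y_i|,\ \max_j|a_{ji}|\big)\quad\text{for all }i,$$
and put
$$X=\begin{bmatrix}\operatorname{diag}(\Lambda^m,\dots,\Lambda)A\\ Y\end{bmatrix}.$$
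Then the first $m$ maximizers are $e_1,\dots,e_m$, uniquely up to sign. If $Y$ is $k$-ordered, $X$ is $(m+k)$-ordered. Moreover, $|x_i|\le\Lambda^m|x_{ji}|$ for $j\le m$, and $\|X\|\le\Lambda^{m+1}\|a_1\|_1$.

*Proof:* Let $\mu_i=\min_j|a_{ji}|$, and note that $\Lambda\ge2$. For $0\le j\le m$, the part $x_i'$ of column $i$ below row $j$ satisfies
$$|x_i'|\le\tfrac12\Lambda\mu_i(1+\Lambda+\dots+\Lambda^{m-j})<\Lambda^{m-j+1}\mu_i.$$
The case $j=0$ gives the two norm bounds. For $j\ge1$, we get $|x_i'|<|x_{ji}|$.

Let $g=f_X(e_j)$ and $w=(0,\dots,0,\omega,w')$, with $\omega$ in position $j$. By the Cauchy–Schwarz inequality,
$$f_X(w)^2\le g\sum_i\frac{(\omega x_{ji}+w'^Tx_i')^2}{|x_{ji}|}=g\Big(g\omega^2+\sum_i\frac{(w'^Tx_i')^2}{|x_{ji}|}\Big)\le g^2|w|^2.$$
The cross term vanishes because all lower rows are orthogonal to the sign vector of row $j$. The last inequality is strict if $w'\ne0$. After $m$ steps, only $Y$ remains. ■

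For a matrix $Y$ with $r$ rows and no zero column, put
$$\Phi(Y)=r\,\lambda_{\min}\Big(\sum_iY_iY_i^T/|Y_i|\Big).$$
If $V\subseteq\mathbb R^r$ is a subspace with $\dim V\le(1-\delta)r$, then
$$\sum_i\operatorname{dist}(Y_i,V)\ge\sum_i\operatorname{dist}(Y_i,V)^2/|Y_i|\ge\delta\,\Phi(Y).\tag{6}$$

We call $M$ *flat* if each column $M_\kappa$ has entries $\pm\mu_\kappa$ with $\mu_\kappa>0$, and $\sum_\kappa M_\kappa M_\kappa^T/\mu_\kappa=(\sum_\kappa\mu_\kappa)I$. Any set of rows of a Hadamard matrix is flat. Rows of Kronecker products are ordered lexicographically.

*Lemma 3:* Let $M$ be flat with $h$ rows. If $X$ is $k$-ordered, then $X\otimes M$ is $kh$-ordered. Also, $\Phi(Y\otimes M)=\Phi(Y)\|M\|$.

*Proof:* Regard $w$ as a matrix $W$ with $h$ columns. If its first $j-1$ rows vanish and $j\le k$, then
$$f_{X\otimes M}(w)=\sum_\kappa f_X(WM_\kappa)\le f_X(e_j)\sum_\kappa|WM_\kappa|\le f_X(e_j)\Big(\sum_\kappa\mu_\kappa\Big)|w|.$$
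The last step uses the Cauchy–Schwarz inequality and flatness. Equality holds at every $w=e_j\otimes e_l$. The second claim follows from $\sum_\kappa M_\kappa M_\kappa^T/|M_\kappa|=(\|M\|/h)I$. ■

A *chain* is a list of nonzero vectors consisting of *seeds* and *links* $z_1,\dots,z_m$. Each link must be a combination, with coefficients in $[-1,1]$, of the seeds and the earlier links. The next lemma turns a chain into data whose optimal residual is essentially bounded by the seeds alone.

*Lemma 4:* Consider a chain of $G$ vectors whose seeds have total length $\nu_0$. Let $Z=[z_1,\dots,z_m]$ and $0<\eta\le1/(2mG)$. There are matrices $A$ and $Y$ and weights $\pi_i>0$ with the following properties.

1) $Y$ is obtained by splitting each vector $v$ of the chain into columns $\pi_iv$ whose weights sum to one.
2) $A$ is sign-triangular with $m$ rows, and $Ys=0$ for the sign vector $s$ of each row.
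3) $\eta\pi_i\le|a_{ji}|\le2\pi_i$ and $\|a_1\|_1\le2$.
4) $\|Y-ZA\|\le\nu_0+\eta mG\|Z\|$.

*Proof:* For each $j$, the chain gives a relation $\sum_v\gamma_{vj}v=0$ with $|\gamma_{vj}|\le1$. In it, $z_j$ has coefficient 1 and all later links have coefficient 0.

Give each vector $v$ its own unit interval $I_v$. Let $s_j$ be a $\pm1$-valued step function with mean $\gamma_{vj}$ on $I_v$. On $I_{z_l}$, choose $s_1,\dots,s_{l-1}$ to be distinct nonconstant Walsh functions, so that they are orthonormal and have mean zero. Define
$$\xi_{lj}=\sum_{v\ne z_l}\int_{I_v}s_ls_j,\qquad a_l=\begin{cases}1-\eta\sum_{j<l}\xi_{lj}s_j&\text{on }I_{z_l},\\ \eta s_l&\text{elsewhere,}\end{cases}$$
and let $Y=v$ on $I_v$.

Since $|\xi_{lj}|\le G$, we have $a_l\in[1/2,3/2]$ on $I_{z_l}$. Thus $a_l$ has sign $s_l$ everywhere. For $j<l$, we have $\int a_ls_j=-\eta\xi_{lj}+\eta\xi_{lj}=0$. Also, $\int Ys_j=\sum_v\gamma_{vj}v=0$.

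The L1 distance from $a_l$ to the indicator of $I_{z_l}$ is at most $\eta mG$. This gives 4) and $\|a_1\|_1\le2$. Finally, cut the intervals into pieces on which all the functions are constant. A piece of length $\pi_i$ becomes a column containing $\pi_i$ times their values. ■

### B. A toy problem: $K=m$

*Proof of the lower bound in Theorem 1(a):* In $\mathbb R^1$, take the seed 1 and the links $z_j=2^{j-1}=1+\sum_{l<j}z_l$. This doubling is the mechanism behind the examples in [11] and [17].

Apply Lemma 4, and then Lemma 2 with a sufficiently large $\Lambda$. The resulting dataset has $R_m=\|Y\|=2^m$. The rows of $ZA$ lie in the row space of $A$, so $\Delta_m\le\|Y-ZA\|\le1+\eta m(m+1)2^m$. Let $\eta\to0$. ■

### C. Datasets of depth one

A *dataset of depth $t$* with parameters $(m,r,\nu,Q)$, where $Q\ge\max(m,16)$, is a matrix $X$ with $tm+r$ rows. Its first $m$ rows $C$ and its last $r$ rows $Y$ must satisfy the following.

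- (D1) $X$ is $tm$-ordered, $C$ is sign-triangular, and $Y$ has no zero column.
- (D2) $X=\Gamma C+N$ for some matrices $\Gamma,N$ with $\|N\|\le\nu$.
- (D3) $|x_i|\le Q|c_{ji}|$ for all $i,j$, and $\|X\|\le Q\nu$.

Its *gap* is $\Phi(Y)/\nu$. The parameter $Q$ controls the range of scales in the data.

*Lemma 5:* Suppose that a dataset of depth $t$ has parameters $(m_0,r,\nu,Q)$. Let $k\ge1$ be an integer and $0<\delta\le1$. If $km_0\le m\le K\le k(tm_0+(1-\delta)r)$, then $\rho(m,K)\ge\delta\cdot\text{gap}$.

*Proof:* Let $P$ consist of $k$ rows of a Hadamard matrix. By Lemma 3, $X\otimes P$ is $ktm_0$-ordered. By (D2), $\Delta_m(X\otimes P)\le\nu\|P\|$.

Multiply its first $ktm_0$ rows by strictly decreasing factors in $(1,1+\epsilon]$. Each coordinate vector in turn is now the unique maximizer up to sign, and $\Delta_m$ grows by a factor of at most $1+\epsilon$.

After these steps, the residual matrix is $Y\otimes P$. At most $(1-\delta)kr$ further directions are removed by step $K$. Hence (6) gives $R_K\ge\delta\Phi(Y)\|P\|$. Let $\epsilon\to0$. ■

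Mutually unbiased bases allow $h$ links to enlarge $h$ directions by a factor $\sqrt h$. To obtain fractional exponents, we must share $p$ such enlargements equally among $q$ groups of directions, even when $q$ does not divide $p$.

*Lemma 6:* Let $p\ge q\ge1$ be integers, let $\tau=p/q$, and let $h\ge2q+2$ be a power of 4. There is a dataset of depth one with
$$m=ph,\qquad r=qh,\qquad Q=(16m^3h^\tau)^{m+1},\qquad \text{gap}\ge h^{\tau/2}/(3q^2).$$

*Proof:* Put $L=\sqrt h$. Firstly, we construct $u_1,\dots,u_p\in\mathbb R^q$, with the convention $e_{q+1}=0$. For $0\le j\le p$, write $j=(i-1)\tau+x$ with an integer $i$ and $0\le x<\tau$, and put $v_j=L^xe_i$. If $v_{j-1}=L^xe_i$, define $u_j$ as follows.

1) If $x+1<\tau$, put $u_j=Lv_{j-1}$. Then $v_j=u_j$.
2) Otherwise, let $\varphi=\tau-x\in(0,1]$ and put
$$u_j=L^\varphi v_{j-1}+Le_{i+1}=L^\tau e_i+Le_{i+1}.$$
Then $v_j=L^{1-\varphi}e_{i+1}=L^{-\varphi}u_j-v_{j-1}$.

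Case 2) occurs once for each $i=1,\dots,q$, the last time at $j=p$. Unrolling the formulas for $v_{j-1}$ expresses it through $e_1$ and the $u_s$ with $j-q\le s<j$, with coefficients in $[-1,1]$. Hence $u_j/L$ is a combination of $e_1,\dots,e_q$ and these $u_s$, again with coefficients in $[-1,1]$. Also, $|u_j|\le\sqrt2L^\tau$.

Secondly, take $q+2$ mutually unbiased matrices $O_*,O_0,\dots,O_q$, and read the numerical subscripts modulo $q+1$. For $1\le l\le h$, take the seeds $e_i\otimes O_*e_l$ and the links $u_j\otimes O_je_l$, with the links ordered by $j$.

The vector $LO_je_l$ is a $\pm1$ combination of the columns of $O_*$. It is also such a combination of the columns of $O_s$ whenever $j-q\le s<j$. These vectors therefore form a chain with $m=ph$ links, $G\le2m$ and $\nu_0=qh$.

Apply Lemma 4 with $\eta=1/(4m^3L^\tau)$. Then $\|Y-ZA\|\le qh+1\le\nu:=2qh$. Lemma 2 applies with $\Lambda=16m^3h^\tau$ and gives (D1)–(D3) with the stated $Q$.

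Finally, the $q$ vectors from case 2) are the columns of $L^\tau(I+L^{1-\tau}\Sigma)$, where $\Sigma$ is the nilpotent shift. The inverse of this matrix has operator norm at most $qL^{-\tau}$. Splitting columns does not change $\Phi$, so their links alone give
$$\Phi(Y)\ge qh\cdot\frac{L^{2\tau}/q^2}{\sqrt2L^\tau}.$$
Dividing by $2qh$ proves the bound on the gap. ■

### D. Adding $m$ more features

The next construction increases $K/m$ by one and almost preserves the gap. Its cost is an increase of $m$ that is polynomial in $Q$.

*Lemma 7:* Let $X$ have depth $t$ and parameters $(m,r,\nu,Q)$. Let $h$ be the least power of 4 with $h\ge Q^4$. There is a dataset of depth $t+1$ with
$$m'=hm,\qquad r'=hr,\qquad Q'=h^{5m'},\qquad\text{gap}'=\text{gap}/(1+4/Q).$$

*Proof:* Take mutually unbiased matrices $I,O,O'$ of order $h$, and put $H=\sqrt h\,O$. The columns of $O'$ as seeds and the columns of $H$ as links form a chain.

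Apply Lemma 4 with $\eta=h^{-3}$, and call the resulting matrices $B$ and $M$ in place of $A$ and $Y$. Then $M$ is flat, $\|M\|=h^{3/2}+h$, and $E=M-HB$ satisfies
$$\|E\|\le h+2\sqrt h\le2\|M\|/\sqrt h.$$

The matrix $C\otimes B$ is sign-triangular, because both factors are. The sign vector of each of its rows has the form $s\otimes s'$ with $Ms'=0$, so it is annihilated by $X\otimes M$.

In column $(i,\kappa)$, the entries of $C\otimes B$ have absolute values between $|x_i|\pi_\kappa/(Qh^3)$ and $2|x_i|\pi_\kappa$. The same column of $X\otimes M$ has length at most $\sqrt h\,|x_i|\pi_\kappa$. Since $\sqrt h\ge2Q$, Lemma 2 applies with $\Lambda=h^4$ to
$$X'=\begin{bmatrix}\operatorname{diag}(\Lambda^{m'},\dots,\Lambda)(C\otimes B)\\ X\otimes M\end{bmatrix}.$$
Together with Lemma 3, this proves (D1).

For (D2), write
$$X\otimes M=(\Gamma\otimes H)(C\otimes B)+\Gamma C\otimes E+N\otimes M.$$
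The first term lies in the row space of the new top rows. Since $\|\Gamma C\|\le(Q+1)\nu$ and $\sqrt h\ge Q^2$, the other terms have total norm at most
$$\nu':=\nu\|M\|(1+4/Q).$$

Lemma 2 gives $|x_i'|\le h^{4m'}|x'_{ji}|$ for $j\le m'$, and $\|X'\|\le2Q\nu h^{4m'+4}\le h^{5m'}\nu'$. This proves (D3). The last $r'$ rows are $Y\otimes M$, so Lemma 3 gives the new gap. ■

Let $m_s,r_s,Q_s$ be the parameters at depth $s$ when Lemma 7 is iterated. The ratio $r_s/m_s$ is constant. Since $Q_1\ge16$ and $Q_{s+1}\ge2Q_s$, we have $\prod_s(1+4/Q_s)<2$. Thus the gap never falls below half of its initial value. Moreover,
$$m_{s+1}\le4Q_s^5,\qquad\log Q_{s+1}\le5m_{s+1}\log m_{s+1}\le Q_s^{12}.\tag{7}$$

### E. Lower bounds

*Proof of the lower bound in Theorem 1(b):* Let $h$ be the largest power of 4 not exceeding $\ell/\log\ell$. Put $q=\lceil\ell/h\rceil+2$ and $p=\lfloor m/h\rfloor$. For large $\ell$, we have $p\ge q$ and $h\ge2q+2$.

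Also, $m+\ell\le ph+(q-1)h$. Lemmas 6 and 5, with $k=1$ and $\delta=1/q$, give
$$\rho(m,m+\ell)\ge h^{p/(2q)}/(3q^3).$$
Here $p/q=(1-o(1))m/\ell$, $\log h=(1-o(1))\log\ell$ and $q=O(\log\ell)$, uniformly in $m$. ■

*Proof of the lower bound in Theorem 1(c):* Fix a rational number $q/p\in(\theta,1]$, a number $\delta>0$ with $(1-\delta)q/p>\theta$, and $0<\beta<1$. Let $h$ be the largest power of 4 such that
$$m_1=ph\le(\log^{(t-1)}m)^{1-\beta}.$$
Apply Lemma 6, and then apply Lemma 7 a total of $t-1$ times.

We first check that $m_t=o(m)$. This is clear for $t=1$. For $t\ge2$, Lemma 6 and (7) give $\log m_{s+1}=O(m_s\log m_s)$. In particular, $\log(m_{s+1}^2)\le m_s^2$ for large $m$. Hence
$$\log^{(t-1)}(m_t^2)\le\log(m_2^2)=O(m_1\log m_1)=o(\log^{(t-1)}m),$$
so $m_t\le\sqrt m$ for large $m$.

With $k=\lfloor m/m_t\rfloor$, we have $km_t=(1-o(1))m$. Therefore $(t+\theta)m\le k(tm_t+(1-\delta)r_t)$ for large $m$. Lemma 5 gives
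$$\rho\big(m,\lfloor(t+\theta)m\rfloor\big)\ge\frac{\delta h^{p/(2q)}}{6q^2}=(\log^{(t-1)}m)^{(1-\beta)p/(2q)-o(1)}.$$
Let $\beta\to0$ and $q/p\to\theta$. ■

*Proof of the lower bound in Theorem 1(d):* Use Lemma 6 with $p=q=1$ and the least power $h$ of 4 with $\sqrt h\ge6\rho_0$. The gap is then at least $\rho_0$ at every depth.

Since $Q_1=(16h^4)^{h+1}$ and $h\le144\rho_0^2$, there is an absolute integer $C_0\ge1$ with $Q_1^{13}\le\mathrm{tow}(\log^*\rho_0+C_0)$. By (7), $Q_{s+1}^{13}\le2^{Q_s^{13}}$.

Take $t=\log^*m-\log^*\rho_0-C_0$. We may assume $t\ge1$, since otherwise the claim with $C=C_0+1$ is empty. Then
$$m_t^2\le Q_t^{13}\le\mathrm{tow}(\log^*m-1)<m.$$
With $k=\lfloor m/m_t\rfloor$, we get $ktm_t\ge t(m-\sqrt m)\ge(t-1)m$, because $t\le\log^*m-1\le\sqrt m$. Lemma 5 with $\delta=1$ completes the proof. ■

Note that the lower bounds in (a) and (b) also hold for the original procedure of [1] initialized at the longest sample. Their datasets come directly from Lemma 2, so no tie-breaking is needed. There, $|x_i'|<|x_{ji}|$ implies that starting at any sample produces the sign vector of row $j$, up to a common sign. One update then gives $\pm e_j$.

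### F. Joint maximization

The greedy search was introduced in [1] as a substitute for maximizing $\sum_{j\le K}f_X(w_j)$ over all orthonormal $K$-tuples. Solving that problem exactly does not improve the residual guarantee.

*Theorem 2:* Let $2\le m\le K$ and $\rho_0>0$. There is a dataset on which the span of every joint maximizer has residual greater than $\rho_0\Delta_m$.

*Proof:* Choose linearly independent vectors $s_1,\dots,s_K\in\{\pm1\}^K$. In $\mathbb R^{K+1}$, take the points $(3s_1,\pm1)$ and $(\eta s_j,0)$ for $j=2,\dots,K$, where $\eta>0$. Put $u=(s_1/\sqrt K,0)$.

The first two points contribute
$$2\sum_j\max\big(3\sqrt K\,|w_j^Tu|,\ |w_j^Te_{K+1}|\big).$$
If the second term is the larger one for exactly $k$ indices, this is at most $2(3\sqrt{K(K-k)}+\sqrt k)$, which is less than $6K$ for $k\ge1$. Thus their contribution is at most $6K$, with equality only if $u$ lies in the selected subspace.

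Every other point contributes at most $\eta K$, again with equality only if it lies in that subspace. The first $K$ coordinate vectors attain all these bounds. Hence every maximizer spans $\mathbb R^K\times\{0\}$ and has residual 2.

On the other hand, the plane through the first two points gives $\Delta_m\le\eta(K-1)\sqrt K$. Take $\eta$ sufficiently small. ■

## V. Conclusion

In this paper, the relation between L1 dispersion and residual error suggested in [1] was quantified. With exact greedy steps, one feature is within a factor 2 of the best line, but $m$ features can lose a factor $2^m$. For every fixed noninteger value of $K/m$ greater than one, the worst-case ratio was determined up to $o(1)$ in the exponent. A constant ratio is reached after $m\log^*m+O(m)$ features, and no fixed multiple of $m$ suffices. The joint problem gives no finite ratio for $m\ge2$.

The worst-case datasets have a very large range of scales, and the iterated logarithms become visible only for very large $m$. The lower bounds therefore limit what can be guaranteed and do not describe typical data. The exact order of the ratio at the transition points $K=2m,3m,\dots$ remains open.

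## References

[1] N. Kwak, "Principal component analysis based on L1-norm maximization," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 30, no. 9, pp. 1672–1680, 2008.

[2] C. Ding, D. Zhou, X. He, and H. Zha, "R1-PCA: Rotational invariant L1-norm principal component analysis for robust subspace factorization," in *Proc. ICML*, 2006.

[3] F. Nie, H. Huang, C. Ding, D. Luo, and H. Wang, "Robust principal component analysis with non-greedy ℓ1-norm maximization," in *Proc. IJCAI*, 2011.

[4] P.P. Markopoulos, G.N. Karystinos, and D.A. Pados, "Optimal algorithms for L1-subspace signal processing," *IEEE Trans. Signal Processing*, vol. 62, 2014.

[5] M. McCoy and J.A. Tropp, "Two proposals for robust PCA using semidefinite programming," *Electronic Journal of Statistics*, vol. 5, 2011.

[6] F. Nie and H. Huang, "Non-greedy L21-norm maximization for principal component analysis," arXiv preprint, 2016.

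[7] D. Feng, F. Chen, and W. Xu, "Learning robust principal components from L1-norm maximization," *Journal of Zhejiang University Science C*, 2012, doi:10.1631/jzus.C1200180.

[8] N.D. Shyamalkumar and K. Varadarajan, "Efficient subspace approximation algorithms," in *Proc. SODA*, 2007.

[9] A. Deshpande and K. Varadarajan, "Sampling-based dimension reduction for subspace approximation," in *Proc. STOC*, 2007.

[10] Z. Feng, P. Kacham, and D.P. Woodruff, "Dimensionality reduction for sum-of-distances metric," arXiv:1912.12003.

[11] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Convergence rates for greedy algorithms in reduced basis methods," *SIAM J. Mathematical Analysis*, vol. 43, no. 3, pp. 1457–1472, 2011.

[12] R. DeVore, G. Petrova, and P. Wojtaszczyk, "Greedy algorithms for reduced bases in Banach spaces," *Constructive Approximation*, vol. 37, no. 3, pp. 455–466, 2013.

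[13] M.A. Gilles, "Convergence rates for pivoted QR and LU," arXiv:2607.26863, 2026.

[14] E.N.W. Epperly, "A new analysis of the randomly pivoted Cholesky algorithm," arXiv:2608.20633, 2026.

[15] P.J. Cameron and J.J. Seidel, "Quadratic forms over GF(2)," *Indagationes Mathematicae*, vol. 35, pp. 1–8, 1973.

[16] A.R. Calderbank, P.J. Cameron, W.M. Kantor, and J.J. Seidel, "Z4-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proc. London Mathematical Society*, vol. 75, pp. 436–480, 1997.

[17] W. Kahan, "Numerical linear algebra," *Canadian Mathematical Bulletin*, vol. 9, pp. 757–801, 1966.
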